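# A Short Proof of Devroye's Bound for Multivariate Empirical Distribution Functions

Claude

*Autonomous unpublished manuscript*

Let $F_n$ be the empirical distribution function of $n$ independent, not necessarily identically distributed, random vectors in $R^d$, and let $F = EF_n$. We prove that

$$P\{\sup_x |F_n(x)-F(x)| \geq \epsilon\} \leq 2(1+4n\epsilon)^d\, e^{-2n\epsilon^2-n\epsilon^4/6}$$

for all $n$, $d$ and $0<\epsilon\leq 1$. This implies Devroye's inequalities with their original constants, in particular the bound $2e^2(2n)^d e^{-2n\epsilon^2}$ for $n\epsilon^2\geq d^2$. The proof bounds the supremum by an integral and applies Markov's inequality.

*Key words and phrases:* Empirical distribution function, random vectors, exponential inequality, method of mixtures.

## 1. Introduction

Consider independent random vectors $X_1,\ldots,X_n$ in $R^d$ with arbitrary distributions. With inequalities between vectors read coordinatewise, put

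$$F_n(x)=\frac1n\sum_{i=1}^n I_{\{X_i\leq x\}},\qquad F(x)=\frac1n\sum_{i=1}^n P\{X_i\leq x\},$$

and

$$D_n=\sup_x|F_n(x)-F(x)|. \tag{1.1}$$

For identically distributed variables and $d=1$, Dvoretzky, Kiefer and Wolfowitz [1] bounded $P\{D_n\geq\epsilon\}$ by $Ce^{-2n\epsilon^2}$. Massart [2] showed that $C=2$ will do, and Reeve [3] and Le Boudec [4] gave shorter proofs. For identically distributed vectors, Kiefer [5] obtained every exponent below $2n\epsilon^2$, with an unspecified constant. Devroye [6] gave explicit bounds that also cover unequal distributions. His main inequality is

$$P\{D_n\geq\epsilon\}\leq 2(2n)^d e^{2\alpha\epsilon^2}e^{-2n\epsilon^2},\qquad 0<\alpha\leq n,\quad n\epsilon^2\geq d^2/\alpha, \tag{1.2}$$

of which the best known case is

$$P\{D_n\geq\epsilon\}\leq 2e^2(2n)^d e^{-2n\epsilon^2},\qquad n\epsilon^2\geq d^2. \tag{1.3}$$

By correcting a grid argument of Singh [7], he also obtained

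$$P\{D_n\geq\epsilon\}\leq 2e^2\big((1+2nd\epsilon)^d-1\big)e^{-2n\epsilon^2},\qquad n\epsilon^2\geq1. \tag{1.4}$$

Since $D_n\leq1$, only $0<\epsilon\leq1$ is of interest, and we assume this throughout. We prove that, for all $n$ and $d$,

$$P\{D_n\geq\epsilon\}\leq 2(1+4n\epsilon)^d\, e^{-2n\epsilon^2-n\epsilon^4/6}, \tag{1.5}$$

and consequently

$$P\{D_n\geq\epsilon\}\leq 2(2n)^d e^{2d^2/n}e^{-2n\epsilon^2}. \tag{1.6}$$

The condition $n\epsilon^2\geq d^2/\alpha$ says that $d^2/n\leq\alpha\epsilon^2$. Hence (1.6) contains (1.2) and, with $\alpha=1$, also (1.3). Inequality (1.4) follows from (1.5) as well.

The proof of (1.2) in [6] reduces the supremum to $(2n)^d$ orthants built from the sample. As these are random, up to $d$ observations must be exchanged for fresh copies before Hoeffding's inequality [8] applies, and a fraction $\gamma$ of $\epsilon$ is spent on the exchange. The last step needs $d\leq n\gamma\epsilon$ for $\gamma=1-(1-\alpha/n)^{1/2}$. But $n\gamma\leq\alpha$, so this does not follow from $n\epsilon^2\geq d^2/\alpha$ (take $\alpha=1$, $d=2$). What that argument gives is $2(2n)^d e^{-2n(\epsilon-d/n)^2}$ for $n\epsilon\geq d$, which carries a factor $e^{4d\epsilon}$. The proof below therefore also closes a gap.

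We use no random orthants, exchange of observations or grid. When $F$ has uniform marginals, $F_n-F$ can decrease only at a bounded rate as its argument increases. Its exponential is then bounded everywhere by its integral against one fixed measure, and only exponential moments at fixed points are needed.

Averaging exponential moments over a parameter is the method of mixtures [9], familiar also from PAC-Bayesian bounds. The closest use of it that we know is by Clerico, Flynn and Rebeschini [10], who combine it with monotonicity to get confidence bands for identically distributed data and a one-dimensional index. Multivariate bands with data-dependent widths, valid under dependence, are given in [11]. Fourth-order improvements of Hoeffding's bound are classical [12], and we prove the version we need. Its term $n\epsilon^4/6$ is required for (1.6) only when $\epsilon>1/2$. What is added here is the pathwise inequality (2.3) and its use to reach the constants in (1.2).

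Finally, Naaman [13] is often quoted for the bound $d(n+1)e^{-2n\epsilon^2}$ in the identically distributed case. This cannot serve as a route to (1.2), because no factor polynomial in both $n$ and $d$ is valid in general. Indeed, let the $X_i$ be uniform on the $d=2n$ coordinate unit vectors, and let $x$ be their coordinatewise maximum. Then $F_n(x)=1$ and $F(x)\leq1/2$, so $D_n\geq1/2$ with probability one.

## 2. Proofs

*Proof of (1.5).* We may assume that the $X_i$ lie in $[0,1]^d$ and that $F$ has uniform marginals. This is the usual probability integral transform, in the form that allows atoms [14, Proposition 2.1]: if $Y$ has distribution function $G$ and $V$ is independent of $Y$ and uniform on $(0,1)$, then $U=(1-V)G(Y-)+VG(Y)$ is uniform and $Y=G^{-1}(U)$ almost surely.

Apply this map to the $j$th coordinate of each $X_i$, using the $j$th marginal $G_j$ of $F$ and independent variables $V_i$. Since $G_j$ is the law of the $j$th coordinate of a randomly chosen $X_i$, the resulting independent vectors $U_i$ have an average law with uniform marginals. Almost surely, $X_i\leq x$ if and only if $U_i\leq(G_1(x_1),\ldots,G_d(x_d))$. So passing to the $U_i$ cannot decrease $D_n$.

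Let $Z=F_n-F$. As $F_n$ is nondecreasing and $F$ has uniform marginals,

$$Z(v)\geq Z(u)-\sum_{j=1}^d(v_j-u_j)\qquad\text{for } u\leq v \text{ in } [0,1]^d. \tag{2.1}$$

Put $s=4n\epsilon$. Let $\mu$ be $s$ times Lebesgue measure on $[0,1]$, plus a unit mass at $1$. Its total mass is $1+s$, and for every $a\in[0,1]$,

$$\int_{[a,1]}e^{-s(t-a)}\,\mu(dt)=\big(1-e^{-s(1-a)}\big)+e^{-s(1-a)}=1. \tag{2.2}$$

Multiply (2.1) by $s$, exponentiate, and integrate over $v\geq u$ against the product measure $\mu^d$. By (2.2), the right side integrates to $e^{sZ(u)}$. Hence

$$\sup_u e^{sZ(u)}\leq\int_{[0,1]^d}e^{sZ(v)}\,\mu^d(dv). \tag{2.3}$$

For fixed $v$, $nZ(v)$ is a sum of $n$ independent centered Bernoulli variables. We check below that a Bernoulli variable $B$ with any mean $p$ satisfies

$$Ee^{4\epsilon(B-p)}\leq e^{2\epsilon^2-\epsilon^4/6}. \tag{2.4}$$

Markov's inequality, (2.3) and Fubini's theorem then give

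$$P\{\sup_u Z(u)\geq\epsilon\}\leq e^{-4n\epsilon^2}(1+s)^d\,e^{2n\epsilon^2-n\epsilon^4/6},$$

which is half of the bound in (1.5). The reflected process $W(u)=-Z(1-u_1,\ldots,1-u_d)$ also satisfies (2.1), and $nW(v)$ is again a sum of $n$ independent centered Bernoulli variables. The same bound therefore holds for $\sup(-Z)$, and adding the two gives (1.5).

To check (2.4), we may take $0<p<1$. Let $\varphi(t)=\log(1-p+pe^{4t})-4pt$, so that the left side of (2.4) is $e^{\varphi(\epsilon)}$. For $t\geq0$, the Cauchy–Schwarz inequality, applied to the denominator, yields

$$\varphi'(t)=\frac{4(e^{4t}-1)}{1/p+e^{4t}/(1-p)}\leq\frac{4(e^{4t}-1)}{(1+e^{2t})^2}=4\tanh t.$$

On $[0,1]$, concavity gives $\tanh t\geq t\tanh1\geq t/\sqrt2$, so $(\tanh t)'=1-\tanh^2t\leq1-t^2/2$. Integrating twice from $0$, we get $\varphi(\epsilon)\leq2\epsilon^2-\epsilon^4/6$. Q.E.D.

*Proof of (1.6).* Since $2\epsilon\leq1+\epsilon^2$,

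$$\Big(\frac{1+4n\epsilon}{2n}\Big)^d\leq\exp\Big(d\epsilon^2+\frac d{2n}\Big)\leq\exp\Big(\frac{n\epsilon^4}6+\frac{2d^2}n\Big).$$

The last step uses $d\leq d^2$ and the arithmetic–geometric mean inequality $d\epsilon^2\leq n\epsilon^4/6+3d^2/(2n)$. Insert this in (1.5). Q.E.D.

*Proof of (1.4).* Let $M=(1+2nd\epsilon)^d$. As $n\epsilon\geq n\epsilon^2\geq1$, we have $M\geq3$. Also $(1+4n\epsilon)^d$ is at most $2M$ if $d=1$, and at most $M$ if $d\geq2$. Since $2M\leq3(M-1)\leq e^2(M-1)$, (1.5) applies. Q.E.D.
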